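# A short global convergence proof for an active-set barrier trust-region algorithm, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** El-Sobky, Ashry and Abo-Elnaga proposed an active-set barrier trust-region (ACBTR) algorithm for smoothed nonlinear bilevel programs. Their main result says that the equality residual tends to zero and that a stationarity measure has lower limit zero. We derive both conclusions from two elementary lemmas. Besides their five listed assumptions, we use two conditions that their proof uses tacitly: the penalty term has a Lipschitz gradient, and the model of the barrier gradient is bounded and asymptotically exact. The second conclusion also needs a bounded inequality penalty parameter, as in their proof. An example shows that it is false otherwise. A second example shows that the barrier condition cannot be dropped when the steps are only required to give a fraction of the Cauchy decrease.

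**Keywords:** nonlinear bilevel programming; active set; barrier method; trust region; global convergence

**Mathematics Subject Classification:** 65K05, 90C30, 90C55

## 1. Introduction

In a nonlinear bilevel program, some of the variables must solve a second optimization problem. El-Sobky, Ashry and Abo-Elnaga [6] replace the lower level by its Karush-Kuhn-Tucker conditions and smooth these with the Fischer-Burmeister function. This gives a problem of the form

$$
\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\ge 0, \tag{1.1}
$$

with $f,h,g$ twice continuously differentiable on $\mathbb R^n$. They solve (1.1) by the ACBTR algorithm. Their convergence theory, like ours, concerns (1.1) only.

In the notation of Section 2, their main result [6, Theorems 3.2 and 3.3] is

$$
\lim_{k\to\infty}\|h_k\|=0, \tag{1.2}
$$

$$
\liminf_{k\to\infty}\big[\|Z_k^T\nabla\ell_k\|+\|\nabla g_kW_kg_k\|\big]=0. \tag{1.3}
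$$

The proof is prepared by nineteen lemmas. It separates cases according to whether each of two penalty parameters, $\rho_k$ and $\sigma_k$, is bounded, and it refers to [5] for (1.2) when $\sigma_k\to\infty$.

That proof follows the theory of Dennis, El-Alem and Maciel [2], which builds on [4]. Related theories allow nonmonotone penalty parameters [8] or inexact derivatives [9]. The analyses in [1, 7, 13] penalize $\|h\|$ rather than $\|h\|^2$ and do not cover ACBTR.

We borrow two ideas. One is to divide the merit function by the penalty parameter, as in [1] and [13]. The other is to compare the radius $\delta$ with a multiple of $\|h_k\|$, as in [2, 4, 6]. The simplification comes from two observations.

- One finiteness lemma completes the proofs of both (1.2) and (1.3), with no case distinction on $\rho_k$.
- Away from stationarity, late iterations preserve the inequality $\delta\ge K\|h_k\|$ through every rejection, however large $\rho$ is. Such iterations therefore never raise $\rho$.

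The result cannot be proved exactly as printed, because (1.3) is false under the five listed assumptions (Example 4.1). We prove (1.2) for bounded or unbounded $\sigma_k$. We prove (1.3) for bounded $\sigma_k$, which is the case treated by the proof in [6]. Both proofs use two further conditions, $A_6$ and $A_7$ below, which follow from premises used tacitly in [6]. No lemma of [6], and no other convergence theorem, is invoked.

Section 2 describes the algorithm and Section 3 contains the proofs. Section 4 gives two examples, and Section 5 concludes.

**Notations:** Norms are Euclidean unless marked, and $f_k=f(x_k)$, $h_k=h(x_k)$, and so on. We write $F^+=\{x:x>0\}$, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. The Jacobian of $h$ at $x_k$ is $J_k$, and the columns of $Z_k$ form an orthonormal basis of its null space.

## 2. The active-set barrier trust-region method

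### 2.1. The merit function and its model

Following [3], let $W(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. Put

$$
P(x)=\tfrac12\|W(x)g(x)\|^2,\qquad b(x)=-\sum_{i=1}^n\ln x^{(i)},
$$

so that $\nabla P=\nabla g\,Wg$. The merit function is

$$
\Phi^s(x,\lambda;\sigma;\rho)=f(x)+\lambda^Th(x)+s\,b(x)+\sigma P(x)+\rho\|h(x)\|^2 .
$$

At iteration $k$, a vector $y_k$ stands in for $-s_k\nabla b(x_k)=s_kX_k^{-1}e$. Given a symmetric Hessian approximation $\tilde H_k$, define

$$
\nabla\ell_k=\nabla f_k-y_k+J_k^T\lambda_k,\qquad B_k=\tilde H_k+\sigma_k\nabla g_kW_k\nabla g_k^T,
$$

$$
q_k(d)=(\nabla\ell_k+\sigma_k\nabla P_k)^Td+\tfrac12d^TB_kd .
$$

### 2.2. The trust-region strategy

A *trial* with radius $\delta$ computes a Byrd-Omojokun step $d=d^n+d^t$ [10], where

$$
d^n\in\operatorname{range}J_k^T,\quad \|d^n\|\le\zeta\delta,\qquad J_kd^t=0,\quad\|d^t\|\le\Delta=\sqrt{\delta^2-\|d^n\|^2}.
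$$

Here $\zeta\in(0,1)$ is fixed. Thus $\|d\|\le\delta$ and $\sqrt{1-\zeta^2}\,\delta\le\Delta\le\delta$. Put

$$
V=\|h_k\|^2-\|h_k+J_kd\|^2,\qquad T=q_k(d^n)-q_k(d),\qquad r=Z_k^T\nabla q_k(d^n).
$$

The step must satisfy the two *Cauchy conditions*:

- $V$ is at least a fixed fraction of the best decrease of $\|h_k+J_k\,\cdot\,\|^2$ along $-J_k^Th_k$ within distance $\zeta\delta$.
- $T$ is at least a fixed fraction of the best decrease of $q_k$ from $d^n$ along $-Z_kr$ within distance $\Delta$.

The conjugate gradient steps [12] used in [6] satisfy them.

With a trial multiplier $\lambda^+$, set

$$
E=q_k(d)+(\lambda^+-\lambda_k)^T(h_k+J_kd),\qquad Pred=\rho V-E,
$$

$$
Ared=\Phi^{s_k}(x_k,\lambda_k;\sigma_k;\rho)-\Phi^{s_k}(x_k+d,\lambda^+;\sigma_k;\rho).
$$

**Algorithm 2.1.** Choose $x_0\in F^+$, $y_0$, $\lambda_0$, $\beta_0>0$, $\alpha_1,\gamma_1\in(0,1)$ and $0<\delta_{\min}\le\delta_{\max}$. Set $s_0=0.1$ and $\sigma_0=\rho=1$. Iteration $k$ is as follows.

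**Step 1.** Take $\delta\in[\delta_{\min},\delta_{\max}]$.

**Step 2.** Compute a trial step $d$ and a multiplier $\lambda^+$.

**Step 3.** If $V>0$ and $Pred\le\rho V/2$, *raise* $\rho$ to $2E/V+\beta_0$.

**Step 4.** If $Pred\le0$ or $Ared<\gamma_1Pred$, reject the trial, set $\delta=\alpha_1\|d\|$ and return to Step 2.

**Step 5.** Set $x_{k+1}=x_k+d$ and $\lambda_{k+1}=\lambda^+$. Denote the values at this accepted trial by $d_k,\delta_k,\Delta_k,\rho_k,T_k,Pred_k$.

**Step 6.** Set $\sigma_{k+1}=\sigma_k$ if

$$
\tfrac12T_k\ge\|\nabla P_k\|\min\{\|\nabla P_k\|,\Delta_k\}, \tag{2.1}
$$

and $\sigma_{k+1}=2\sigma_k$ otherwise.

**Step 7.** Set $\rho=\max\{\rho_k,\sigma_k^2\}$ and $s_{k+1}=s_k/10$, and choose $y_{k+1}$.

The parameter $\rho$ never decreases, and after Step 3 every trial satisfies

$$
Pred\ge\tfrac12\rho V,\qquad \rho\ge\max\{1,\sigma_k^2/4\}. \tag{2.2}
$$

This includes the case $V=0$: when $J_k$ has full row rank, $V=0$ forces $h_k=0$ and $d^n=0$, so $Pred=T\ge0$.

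**Remark 2.1.** Algorithm 2.1 allows the particular rules of [6] for the initial radius, for $\lambda^+$, and for $y$, namely

$$
y_{k+1}=s_kX_k^{-1}e-X_k^{-1}Y_kd_k. \tag{2.3}
$$

We read three details of [6] as follows.

1. The printed test omits the ratios $Ared/Pred\le0$ and $Ared/Pred>1$. As usual, we reject the former and accept the latter.
2. The update of $\rho$ in Step 7 is printed in only one branch of the penalty rule. We apply it after every iteration, since [6, Lemmas 3.7 and 3.14] use the resulting lower bound on $\rho$ without restriction.
3. The step in [6] is multiplied by the largest $\mu\le1$ with $x_k+\mu d\ge0$. If $\mu<1$, this point has a zero coordinate. The standing assumption of [6, Section 3] that $x_k+\mu d\in F^+$ therefore forces $\mu=1$, and we omit $\mu$.

## 3. Global convergence analysis

We consider an infinite sequence of iterates, with the stopping tests switched off. As in [6], all iterates and trial points $x_k+d$ are assumed to lie in $F^+$ and in a convex set $\Omega$.

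- **Assumptions**

$[A_1]$ The functions $f,h,g$ are twice continuously differentiable.

$[A_2]$ The functions $f,\nabla f,\nabla^2f,g,\nabla g,h,\nabla h,\nabla^2h_i$ are bounded on $\Omega$, and the matrices $J_k^T(J_kJ_k^T)^{-1}$ are bounded.

$[A_3]$ Each $J_k$ has full row rank.

$[A_4]$ The multipliers, including their trial values, are bounded.

$[A_5]$ The matrices $\tilde H_k$ are bounded.

These are the five assumptions of [6]. We make two more explicit.

$[A_6]$ $\nabla P$ is Lipschitz continuous on $\Omega$.

$[A_7]$ The sequence $\{y_k\}$ is bounded, and $\eta_k:=\max_z\|y_k+s_k\nabla b(z)\|\to0$, where $z$ runs over the trial points of iteration $k$.

Condition $A_6$ is asserted after [6, Lemma 3.3]. It follows from $A_2$ if the $\nabla^2g_i$ are bounded on $\Omega$, for instance if $\Omega$ is bounded.

As for $A_7$, the Taylor expansion in [6, Lemma 3.7] takes $y_k=s_kX_k^{-1}e$ and treats the barrier Hessian $s_kX^{-2}$ as bounded on the trial segments. Then $y_k$ and $s_k\nabla b(z)$ are $O(\sqrt{s_k})$, which gives $A_7$. Condition $A_7$ also holds for (2.3) if all coordinates on $\Omega$ are at least some $a>\delta_{\max}$, because then $\|y_{k+1}\|_\infty\le s_k/a+(\delta_{\max}/a)\|y_k\|_\infty$.

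Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $k$, on the trial, or on $\rho$.

### 3.1. Basic lemmas

The first lemma collects standard estimates for a single trial.

**Lemma 3.1.** *Under $A_1$–$A_7$, every trial satisfies the following, for any value $\rho>0$:*

$$
V\ge c\|h_k\|\min\{\|h_k\|,\delta\},\qquad\|d^n\|\le C\|h_k\|, \tag{3.1}
$$

$$
T\ge c\|r\|\min\{\|r\|/\sigma_k,\delta\}, \tag{3.2}
$$

$$
Pred\ge T-C\sigma_k\|h_k\|+\rho V, \tag{3.3}
$$

$$
Pred-Ared\le\eta_k\|d\|+C\big(\sigma_k+\rho\|h_k\|+\rho\|d\|^2\big)\|d\|^2. \tag{3.4}
$$

*Proof.* Suppose a quadratic has gradient $a$ and Hessian of norm at most $\beta$. A step of length $t=\min\{D,\|a\|/\beta\}$ along $-a$ lowers it by at least $t\|a\|-\beta t^2/2\ge t\|a\|/2$. This is Powell's estimate [11] for the radius $D$. Since $\|J_k^Th_k\|\ge c\|h_k\|$ by $A_2$, and $\|B_k\|\le C\sigma_k$, it gives the bounds on $V$ and $T$.

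From $V\ge0$ we get $\|h_k+J_kd\|\le\|h_k\|$, so $\|J_kd\|\le2\|h_k\|$. As $d^n=J_k^T(J_kJ_k^T)^{-1}J_kd$, this completes (3.1). It follows that $|q_k(d^n)|\le C\sigma_k\|h_k\|$. Now (3.3) follows from

$$
Pred=T-q_k(d^n)-(\lambda^+-\lambda_k)^T(h_k+J_kd)+\rho V.
$$

For (3.4), put $F=f+\lambda_k^Th+\sigma_kP$ and $R=h(x_k+d)-h_k-J_kd$, so that $\|R\|\le C\|d\|^2$. By the definitions,

$$
\begin{aligned}
Pred-Ared={}&\big[F(x_k+d)-F(x_k)-\nabla F(x_k)^Td-\tfrac12d^TB_kd+(\lambda^+-\lambda_k)^TR\big]\\
&+\big[s_kb(x_k+d)-s_kb(x_k)+y_k^Td\big]+\rho\big[2(h_k+J_kd)^TR+\|R\|^2\big].
\end{aligned}
$$

The first bracket is at most $C\sigma_k\|d\|^2$. By convexity of $b$, the second is at most $(s_k\nabla b(x_k+d)+y_k)^Td\le\eta_k\|d\|$. The third is at most $C(\|h_k\|+\|d\|^2)\|d\|^2$. ∎

The second lemma is the common last step of both main theorems.

**Lemma 3.2.** *Assume $A_1$–$A_7$ and let $\kappa>0$. Only finitely many iterations have $Pred\ge\kappa\rho\delta$ at all of their trials, where $\rho$ is the value after Step 3.*

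*Proof.* Since $\|x_k\|\le\|x_0\|+k\delta_{\max}$, we have $-b(x_k)\le C(k+1)$. Hence there is a constant $M$ such that, for all $k$,

$$
L_k:=f_k+\lambda_k^Th_k+s_kb(x_k)+\sigma_kP_k+M\ge0 .
$$

The acceptance test, with allowance for the changes in $s$ and $\sigma$, gives

$$
\gamma_1Pred_k\le L_k-L_{k+1}+\rho_k\big(\|h_k\|^2-\|h_{k+1}\|^2\big)+\xi_k, \tag{3.5}
$$

where $\xi_k=C[(k+1)s_k+\sigma_{k+1}-\sigma_k]$.

When $\sigma_k$ doubles, (2.2) gives $(\sigma_{k+1}-\sigma_k)/\rho_k\le4/\sigma_k$. Thus $\sum\xi_k/\rho_k<\infty$. Divide (3.5) by $\rho_k$ and use $L_{k+1}/\rho_k\ge L_{k+1}/\rho_{k+1}$. The sum telescopes, so

$$
\sum_k Pred_k/\rho_k<\infty. \tag{3.6}
$$

Now take an iteration with the stated property. By (2.2) and (3.4), each of its rejected trials satisfies

$$
(1-\gamma_1)\kappa\rho\delta\le Pred-Ared\le\rho\delta\,(\eta_k+C\|d\|).
$$

For large $k$ this forces $\|d\|\ge c$, with $c$ depending on $\kappa$. Hence $\delta_k\ge\min\{\delta_{\min},\alpha_1c\}$, and $Pred_k/\rho_k\ge\kappa\delta_k$ is bounded away from zero. By (3.6), this happens only finitely often. ∎

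### 3.2. Convergence of the equality residual

**Theorem 3.1.** *Under $A_1$–$A_7$, $\lim_{k\to\infty}\|h_k\|=0$, whether or not $\{\sigma_k\}$ and $\{\rho_k\}$ are bounded.*

*Proof.* If $\|h_k\|\ge\varepsilon>0$, then (2.2) and (3.1) give

$$
Pred\ge c\,\varepsilon\min\{\varepsilon/\delta_{\max},1\}\,\rho\delta
$$

at every trial of iteration $k$. By Lemma 3.2, there are only finitely many such $k$. ∎

### 3.3. Global convergence when $\sigma_k\to\infty$

In this case (1.3) can fail, but the following statement holds. It is not needed for the main theorem.

**Proposition 3.1.** *Assume $A_1$–$A_7$ and $\sigma_k\to\infty$. Then $Z_k^T\nabla g_kW_kg_k\to0$ along the iterations at which $\sigma_k$ doubles.*

*Proof.* At the accepted trial of such an iteration, put $a_k=\|r\|/\sigma_k$. Both $a_k$ and $\delta_k$ are bounded, so (3.2) gives $T_k\ge c\sigma_ka_k^2\delta_k$. The failure of (2.1) gives $T_k\le C\delta_k$. Hence $a_k\to0$. Finally,

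$$
r/\sigma_k=Z_k^T\nabla P_k+O(1/\sigma_k+\|h_k\|),
$$

and Theorem 3.1 applies. ∎

### 3.4. Main global convergence theorem when $\sigma_k$ is bounded

**Theorem 3.2.** *Assume $A_1$–$A_7$ and that $\{\sigma_k\}$ is bounded. Then*

$$
\liminf_{k\to\infty}\big[\|Z_k^T\nabla\ell_k\|+\|\nabla g_kW_kg_k\|\big]=0 .
$$

*Proof.* Throughout, $k$ is large. Then $\sigma_k=\bar\sigma$ is constant, (2.1) holds, and $\rho$ changes only in Step 3. Put $\omega_k=\|Z_k^T\nabla q_k(0)\|$, so that $\|Z_k^T\nabla\ell_k\|\le\omega_k+\bar\sigma\|\nabla P_k\|$.

If the theorem fails, there is $\varepsilon>0$ with $\omega_k+\|\nabla P_k\|\ge2\varepsilon$ for all large $k$. Constants may now depend on $\varepsilon$ and $\bar\sigma$. At every trial,

$$
\big|\,\|r\|-\omega_k\big|\le C\|d^n\|\le C\min\{\|h_k\|,\delta\}. \tag{3.7}
$$

If $\omega_k<\varepsilon$, then $\|\nabla P_k\|>\varepsilon$, and (2.1) gives $T_k\ge c_1\delta_k$. On the other hand, (3.7) gives $T_k\le\|r\|\delta_k+C\delta_k^2\le C_1(\omega_k+\delta_k)\delta_k$. With $\theta=\min\{\varepsilon,c_1/(2C_1)\}$, we obtain

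$$
\omega_k<\theta\quad\Longrightarrow\quad\delta_k\ge\theta\ \text{ and }\ T_k\ge c_1\theta. \tag{3.8}
$$

**Claim 1.** *There is $c_2>0$ such that, for large $k$ with $\omega_k\ge\theta$, iteration $k$ does not raise $\rho$ and all its trials satisfy $Pred\ge c_2\delta$.*

By (3.7) and Theorem 3.1, $\|r\|\ge\theta/2$. So (3.2) and (3.3) give

$$
Pred\ge2c_2\delta-C_2\|h_k\|+\rho V.
$$

Let $K=\max\{1,C_2/c_2\}$, and call a trial *wide* if $\delta\ge K\|h_k\|$. A wide trial satisfies

$$
Pred\ge c_2\delta+\rho V\ge c\,(\delta+\rho\|h_k\|^2). \tag{3.9}
$$

In particular, it does not raise $\rho$. It remains to show that all trials are wide.

The first trial is wide because $\delta\ge\delta_{\min}$ and $h_k\to0$. Suppose that a wide trial $d$ is rejected and its successor is not wide. Then $\alpha_1\|d\|<K\|h_k\|$. Insert this and $\|d\|\le\delta$ into (3.4), and use (3.9):

$$
Pred-Ared\le C(\eta_k+\|h_k\|)(\delta+\rho\|h_k\|^2)\le C(\eta_k+\|h_k\|)\,Pred .
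$$

For large $k$, the right side is less than $(1-\gamma_1)Pred$, whatever the value of $\rho$. So the trial was accepted, a contradiction. This proves Claim 1.

**Claim 2.** *Only finitely many $k$ have $\omega_k<\theta$.*

Put $G_k=L_k+\rho_{k-1}\|h_k\|^2\ge0$. Then (3.5) reads

$$
G_{k+1}\le G_k+(\rho_k-\rho_{k-1})\|h_k\|^2-\gamma_1Pred_k+\xi_k,
$$

and now $\sum\xi_k<\infty$. If $\omega_k\ge\theta$, Claim 1 gives $G_{k+1}\le G_k+\xi_k$.

Suppose $\omega_k<\theta$. By (3.8), every trial has $\delta\ge\delta_k\ge\theta\ge\|h_k\|$, so $V\ge c\|h_k\|^2$. Also $E\le C\|h_k\|$ by (3.3). Any raised value $\rho=2E/V+\beta_0$ therefore satisfies $\rho\|h_k\|^2\le C\|h_k\|$. Moreover, $Pred_k\ge c_1\theta-C\|h_k\|$ by (3.3) and (3.8). For large $k$ it follows that

$$
G_{k+1}\le G_k-\tfrac12\gamma_1c_1\theta+\xi_k .
$$

Since $G_k\ge0$, this can happen only finitely often. This proves Claim 2.

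By the two claims, $\rho$ eventually equals a constant $\bar\rho$, and every trial of every late iteration satisfies $Pred\ge(c_2/\bar\rho)\rho\delta$. This contradicts Lemma 3.2. ∎

Under the hypotheses of Theorem 3.2, the two theorems show that the stopping test of [6],

$$
\|Z_k^T\nabla\ell_k\|+\|\nabla g_kW_kg_k\|+\|h_k\|\le\varepsilon_1,
$$

is met at a finite $k$ for every $\varepsilon_1>0$.

**Remark 3.1.** Assume $A_1$–$A_6$ and $y_k=s_kX_k^{-1}e$. Then iteration $k$ ends after finitely many trials, unless $h_k=0$ and $Z_k^T\nabla q_k(0)=0$.

Indeed, endless rejections would give $\delta\to0$, and the proof of (3.4) would bound $Pred-Ared$ above by $o(\rho\delta)$. If $h_k\ne0$, then $Pred/(\rho\delta)$ stays bounded away from zero by (2.2) and (3.1). If $h_k=0$, then $\rho$ is fixed and the same follows from (3.2). In either case some trial is accepted.

## 4. Examples on the hypotheses

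In both examples, $x=(u,v)$ and $\delta_{\min}=\delta_{\max}=1$. The multiplier is the least-squares estimate of [6], which here is the second component of $y$.

**Example 4.1** (Theorem 3.2 needs bounded $\sigma_k$). Let

$$
f=u,\qquad h=v-1,\qquad g=100-u .
$$

Take $x_0=(99.5,1)$, $y_0=s_0e/10$, $\tilde H_k=0$ and $\gamma_1\le0.9$. Update $y_k$ by (2.3). Solve the one-dimensional subproblems exactly, as conjugate gradients do.

Let $w_k$ be the first component of $y_k$, and put $r_k=1-w_k-\sigma_k(100-u_k)$. We show by induction that

$$
v_k=1,\qquad 99<u_k<100,\qquad \frac{s_k}{20}\le w_k\le\frac{s_k}5,\qquad r_k\notin[-\tfrac12,0].
$$

This holds for $k=0$. If it holds for $k$, the first trial changes $u$ by $t=-r_k/\sigma_k$ and leads to

$$
u_{k+1}=100-(1-w_k)/\sigma_k\in(99,100).
$$

Here $|t|<1$ and $Pred=|r_kt|/2>0$. Only the barrier contributes to the model error, so

$$
Pred-Ared\le(w_k-s_k/u_{k+1})\,t,\qquad 0<w_k-s_k/u_{k+1}\le\tfrac1{50}.
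$$

The error is negative if $r_k>0$, and at most $0.08\,Pred$ if $r_k<-\frac12$. So the trial is accepted.

Next, $w_{k+1}=(s_k-w_kt)/u_k$ lies in $[s_{k+1}/20,s_{k+1}/5]$. If $\sigma_k$ is kept, then $r_{k+1}=w_k-w_{k+1}>0$. If it is doubled, then $r_{k+1}=-1+2w_k-w_{k+1}<-\frac12$. This completes the induction.

The run is infinite, $y_k\to0$, and $A_1$–$A_7$ hold on $\Omega=[99,100]\times\{1\}$. Yet $\|Z_k^T\nabla\ell_k\|=1-w_k\ge0.98$ for every $k$. Thus [6, Theorem 3.3] is false as printed. The reason is that the measure in (1.3) omits the multiplier of the active inequality.

**Example 4.2** (Theorem 3.1 fails without $A_7$). Let

$$
f=u^2/2,\qquad h=v-10,\qquad g\equiv-1.
$$

Take $x_0=(1,1)$, $y_k=s_kX_k^{-1}e$, $\tilde H_k=\operatorname{diag}(1,0)$ and $\zeta=1/\sqrt2$. We construct a run with

$$
2^{-k}\le u_k\le1,\qquad v_k+2u_k=3. \tag{4.1}
$$

At such a point, the exact normal step is $(0,\Delta)$ with $\Delta=\zeta\delta$, and $r=u_k-s_k/u_k\in[0.9u_k,u_k]$. Put $a=\min\{\Delta,u_k\}$. A tangential step $(-t,0)$ with $a/2\le t\le a$ has $T=t(r-t/2)\ge u_ka/5$. The best possible decrease is at most $u_ka$, so the Cauchy conditions hold.

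If $\Delta\ge u_k$, choose $t<u_k$ so close to $u_k$ that the trial is rejected. This is possible because $Ared\to-\infty$ as $t\uparrow u_k$. If $\Delta<u_k$, choose $t=\Delta/2$. By Remark 3.1, a trial of the second kind is eventually accepted, and it preserves (4.1).

All trial points lie in $\Omega=(0,1]\times[1,4]\subset F^+$, and $A_1$–$A_6$ hold. Yet $|h_k|>7$ for every $k$. These steps are not conjugate gradient steps, but they have all the properties of the steps that the analysis in [6] uses.

## 5. Conclusions

Under $A_1$–$A_7$, the equality residual of the ACBTR algorithm tends to zero. If $\sigma_k$ is also bounded, the stationarity measure has lower limit zero. Both results follow from one lemma of local estimates and one finiteness lemma. The examples show that neither the bound on $\sigma_k$ nor condition $A_7$ can simply be deleted.

We have not shown that the recursion (2.3) always satisfies $A_7$. We also leave open whether $A_7$ can be removed when the steps are computed by conjugate gradients.
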